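# Which Algorithms Can Recurrent Graph Neural Networks Learn Exactly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case guarantees for learning graph algorithms from finite data mostly concern a fixed number of message-passing steps or a fixed amount of memory. When the running time grows with the input, the error left by training is incurred an unbounded number of times. We determine which algorithms survive this, for recurrent message-passing networks with bounded states, global readouts, and a constant number of virtual nodes. A task can be learned exactly on all graphs, with a positive tolerance in the loss, if and only if it is computable and uses its real inputs only through comparisons. For the positive direction, finitely many one-step examples and ordinary weight decay suffice, however wide the network is, and the overhead in running time is polynomial. The main ingredient is a simulation of Turing machines that remains exact under every small smooth perturbation of the network. It stores data in differences between nodes, where weight sharing cancels the perturbation. In particular, minimum spanning trees for real weights can be learned exactly on graphs of every size, whereas shortest paths for real weights cannot.

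---

*Neural algorithmic reasoning* asks for neural networks that are trained on small instances of an algorithmic problem and then solve all instances (Veličković et al., 2020, 2022). Its usual model is a *message-passing neural network* (MPNN; Gilmer et al., 2017). The network is taught single steps of an algorithm and is iterated at test time for as long as the input requires.

Nerem et al. (2025) and Wittig et al. (2026) proved guarantees of the following form: every network whose regularized loss on a finite training set is within $\varepsilon$ of optimal is accurate on graphs of all sizes. Their theorems approximate a fixed number of steps, for example $K$ rounds of Bellman–Ford. They do not cover algorithms run to completion, and their conditions are only sufficient. The result of Wittig et al. for minimum spanning trees, for instance, approximates the cost on graphs of a fixed order.

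Unbounded iteration is difficult because a positive tolerance leaves an open set of possible weights, all of which must be correct. The known universality theorems for recurrent networks specify the weights exactly (Siegelmann and Sontag, 1995; Rosenbluth and Grohe, 2025). Bounded-state networks that tolerate noise are finite automata (Casey, 1996; Maass and Orponen, 1998). This suggests that only finite-state algorithms are learnable.

**Present work** We show that the learnable class is much larger, and we identify it.

1. We prove that every computable comparison-based algorithm is executed exactly, with polynomial overhead, by all networks in a neighborhood of one recurrent MPNN; see Section 2.1.
2. We deduce that each such algorithm is learned from finitely many one-step examples with weight decay. This covers minimum spanning trees for real weights and all computable graph problems with discrete inputs; see Sections 2.2 and 2.3.
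3. We prove that nothing else is learnable, whatever the training data and the continuous empirical loss; see Section 3.

*For these networks, a positive training tolerance puts no limit on computation or memory, but it limits the use of real inputs to comparisons.*

Appendix A discusses related work and the origins of the ideas we use.

## 1 Background

**Basic notation** For a map on a box, $\|\cdot\|_{C^2}$ is the largest absolute value taken by a partial derivative of order at most two of any component. Maxima, minima, and scalar functions act on vectors coordinatewise.

**Keyed graphs** Fix a finite label set $\Lambda$. A *keyed graph* is a finite non-empty simple graph $G$ in which each vertex $v$ has a label $\ell_v\in\Lambda$ and a *key* $x_v\in[0,1]$. Vertices with the same label must have distinct keys. We write $\gamma$ for the smallest distance between two such keys, and set $\gamma=1$ if there is no such pair. Neither the order nor the degrees of $G$ are bounded, and $\gamma$ may be arbitrarily small.

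Keys model real inputs. An edge weight is represented by subdividing the edge and giving the new vertex a key. A vertex with no real input receives a position or a random number.

**Tasks** A *task* $f$ assigns one bit to each vertex of each keyed graph in its domain, compatibly with isomorphisms. For each labeled graph, the key vectors in the domain must form either the empty set or a dense subset of $[0,1]^{V(G)}$. A task may therefore exclude degenerate inputs, such as those with two optimal solutions.

**Definition 1.** Order the vertices of a keyed graph by label, and within each label by decreasing key. The *rank encoding* consists of the labels and the adjacency matrix in this order. A task is a *comparison algorithm* if a Turing machine computes its output bits from the rank encoding, for every input in its domain.

### 1.1 Recurrent message-passing networks

We use a truncated ReLU with rounded corners. This is a fixed computable $C^2$ function $\sigma$ with $0\le\sigma'\le2$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is the identity on $[0.1,0.9]$. We call the last interval the *linear range*.

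An *architecture* consists of a dimension $d\ge3$, a finite graph $H$ of *virtual nodes*, and rational initial states in $[0,1]^d$, one for each label and one for each virtual node. A *network* consists of *encoders* $E_\ell\colon[0,1]\to\mathbb R$, for $\ell\in\Lambda$, and one *update function* $U$ shared by all nodes and all steps.

The network runs on the disjoint union of $G$ and $H$. Put $k_v=\sigma(E_{\ell_v}(x_v))$ on $G$ and $k_v=0$ on $H$. The states evolve by

$$
h_v^{(t+1)}=\sigma\Big(U\big(k_v,\,h_v^{(t)},\,s_v^{(t)},\,S^{(t)},\,Y^{(t)}\big)\Big),\tag{1}
$$

where

$$
s_v=\min\Big\{1,\sum_{u\in N(v)}h_{u,1}\Big\},\qquad S=\min\Big\{3,\sum_u h_u\Big\},\qquad Y=\max_u h_u .
$$

The first coordinate of a state is thus its message, $S$ and $Y$ are global readouts, and the domain of $U$ is a compact box. We call the values of $U$ *pre-activations*. Every coordinate passes through $U$ in every step, so no skip connection stores a number exactly.

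The network *halts* at time $t$ if $Y_3^{(t)}>1/2$. It *computes* $f$ if, on every input in the domain, it halts at some time, and at every such time $h_{v,2}^{(t)}$ differs from the correct bit by less than $1/2$ for all $v\in V(G)$.

### 1.2 Learnability

Let $\Theta$ be the set of parameter vectors of networks whose encoders and update function are two-layer $\tanh$ networks, $\xi\mapsto W_2\tanh(W_1\xi+b_1)+b_2$, of arbitrary finite widths. An *empirical loss* is a non-negative functional of $((E_\ell)_\ell,U)$ that is continuous under uniform convergence. Any continuous loss on finitely many steps of finitely many examples qualifies. We set

$$
\mathcal L(\theta)=\mathcal L^{\mathrm{emp}}(\theta)+\eta\|\theta\|_2^2 .
$$

The next definition has the form of the Bellman–Ford guarantee of Wittig et al., which also holds with one tolerance for all hidden widths.

**Definition 2.** A task $f$ is *learnable* if there are an architecture, an empirical loss, and $\eta,\varepsilon>0$ such that every $\theta\in\Theta$ with $\mathcal L(\theta)\le\inf_\Theta\mathcal L+\varepsilon$ computes $f$.

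## 2 What and how recurrent GNNs *can* learn

We first construct networks whose behavior is stable under perturbation. We then show that finite data place a trained network in the stable region.

### 2.1 Exact computation with inexact weights

**Theorem 3.** There are an absolute constant $\delta>0$ and a graph $H$ on $63$ nodes with the following property. For every comparison algorithm $f$, there are an architecture with virtual graph $H$ and a smooth network $((E^\circ_\ell)_\ell,U^\circ)$ such that every $C^2$ network with

$$
\|U-U^\circ\|_{C^2}\le\delta\qquad\text{and}\qquad\|E_\ell-E^\circ_\ell\|_{C^2}\le\delta\quad(\ell\in\Lambda)
$$

computes $f$. If the Turing machine for $f$ runs in time $T(n)$ on $n$-order graphs, these networks halt within $\operatorname{poly}(n,T(n))\cdot\log(2/\gamma)$ steps.

*Proof sketch.* The perturbation is unknown, but it is the same at every node. Two nodes that differ only in their keys can therefore amplify this difference without reversing it. This gives exact comparisons.

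For memory, a number is stored as a ratio $(y_2-y_0)/(y_1-y_0)$ of the values at three nearly identical virtual nodes. A common smooth map changes this ratio only by an amount proportional to the diameter of the three values. Sum aggregation performs arithmetic on such ratios. We let the diameter shrink geometrically, so the errors of an arbitrarily long run have a small sum.

Reading a ratio takes an amount of time that depends on the perturbation, and a continuous system cannot announce the end of this period with a clean bit. The whole computation is therefore driven by a controller that tolerates fractional signals. Appendix B gives the proof.

### 2.2 From finite data to exact execution

A *hint* for an encoder is a key together with a target value. A *hint* for the update function is a graph on four vertices with given encoded keys and states, together with a target pre-activation at one vertex. For a finite set $X$ of hints, let $\mathcal L_X^{\mathrm{emp}}$ be the mean $\ell_1$ error.

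**Theorem 4.** For every comparison algorithm $f$, there are a finite set $X$ of hints and $\eta>0$ such that, in the architecture of Theorem 3, every $\theta\in\Theta$ whose loss $\mathcal L_X^{\mathrm{emp}}(\theta)+\eta\|\theta\|_2^2$ is within $\eta$ of the infimum computes $f$. The bound of Theorem 3 on the number of steps applies.

The proof, in Appendix C, uses that a bound on the weights controls derivatives of all orders, uniformly in the width.

**On Lipschitz certificates** The general theorem of Wittig et al. yields uniform closeness to the target together with a Lipschitz bound. This does not suffice for exact comparisons. For two close keys $a<b$ in $(0,1)$, consider

$$
\varphi(x)=x-2\min\{\max\{x-a,0\},\,b-a\}.
$$

This map is $1$-Lipschitz, moves no point by more than $2(b-a)$, and reverses the order of $a$ and $b$. Hence $E_\ell\circ\varphi$ is almost as close to the target as $E_\ell$ and has no larger Lipschitz constant, yet it compares these keys incorrectly.

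### 2.3 Algorithms within the learnable class

**Minimum spanning trees** Subdivide each edge of a connected graph with distinct weights $w_e\in[0,1]$, and give the new vertex an edge label and the key $1-w_e$. The original vertices receive positions as keys. Membership in the minimum spanning tree depends only on the order of the weights, so it is learnable. A direct implementation gives a better running time.

**Corollary 5.** There are a finite set of hints and $\eta>0$ such that every network whose loss is within $\eta$ of the infimum outputs the exact minimum spanning tree of every such $n$-order graph in $O(n\log(2/\gamma))$ steps.

**Discrete problems** A computable isomorphism-invariant problem on labeled graphs ignores the keys and is therefore a comparison algorithm. Integer weights can be written in binary along pendant paths. Thus one can learn exactly which edges lie on a shortest path, or in a maximum-weight matching, for integer weights of any size. Independent uniform keys are almost surely distinct, so random keys introduce no probability of error.

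**A universal network** A program can be included in the input as a labeled path. Applying Theorem 4 to a universal Turing machine gives one finite training set whose near-optimal networks execute every comparison algorithm.

## 3 What recurrent GNNs *cannot* learn

**Theorem 6.** Every learnable task is a comparison algorithm.

*Proof sketch.* A few additional encoder neurons with small weights move the encoded keys of one input to those of any nearby input, and they barely change the loss. The output is therefore constant on each set of key vectors with a given order. It is computable because some near-optimal network has rational weights. Appendix D gives the proof.

The argument covers step-wise and end-to-end losses alike. Together with Theorem 4, it gives the characterization.

**Corollary 7.** A task is learnable if and only if it is a comparison algorithm.

**Corollary 8.** None of the following is learnable, even on instances with a unique optimum: a shortest path for real edge weights, a maximum-weight matching for real edge weights, or an optimal knapsack packing for real item values.

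*Proof.* Each problem has an instance whose solution is decided by the sign of $w_1+w_2-w_3$. These are a triangle, a path with three edges whose middle edge has weight $w_3$, and three items of sizes $1,1,2$ with capacity $2$. The weight vectors $(0.2,0.3,0.4)$ and $(0.2,0.3,0.6)$ have the same order but different solutions. ∎

This does not conflict with the Bellman–Ford theorems of Nerem et al. and Wittig et al. They approximate distances, whereas Corollary 8 concerns exact decisions.

## 4 Limitations and future directions

The positive results use step-wise supervision of a purpose-built execution. We do not bound the number of hints, the tolerance we obtain is very small, and we do not show that gradient descent reaches it. Learning from final outputs alone remains open.

The weights may be inexact, but the states are computed in exact real arithmetic. Some such assumption is necessary, since fixed-precision states hold only $O(n)$ bits. The construction also uses the global readouts, the wired virtual nodes, and the fact that $\sigma$ saturates smoothly. We do not know which of these can be removed. Finally, Theorem 6 relies on real inputs passing through trainable encoders of unrestricted width. It does not apply to architectures with built-in exact arithmetic on the raw inputs.

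## 5 Conclusion

We characterized the tasks that recurrent MPNNs of the form (1) learn exactly with a positive loss tolerance. Weight sharing preserves the order of keys and protects numbers stored as differences between nodes. Spare encoder neurons prevent any exact use of the keys beyond their order. *The learnable tasks are precisely the computable comparison-based ones.*

## A Related work

**Learning guarantees for graph algorithms** Our question and the form of Definition 2 come from Nerem et al. (2025) and Wittig et al. (2026). Fetrat Qharabagh et al. (2026) obtain exact execution by training on local binary instructions. They assume bounded degree and a fixed number of bits per variable, which for Bellman–Ford also bounds the graph order. Rodionov and Prokhorenkova (2025) obtain provably correct executions from discrete states and hard attention, with real scalars handled outside the learned representations. In our model all maps are continuous, memory is unbounded, and real inputs pass through the trained maps.

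**Universality and robustness** Siegelmann and Sontag (1995) simulate Turing machines by recurrent networks, and we use a version of their base-four stack encoding. Rosenbluth and Grohe (2025) prove universality with polynomial overhead for recurrent GNNs. Both results use exact weights. Robust simulations and counters are known for unbounded state spaces (Graça et al., 2005; Weiss et al., 2018).

Moore (1998) conjectured that universal computation in finite dimension is never stable; see also Cotler and Rezchikov (2024). Theorem 3 does not refute this, because our perturbations preserve weight sharing. They are also fixed in time, unlike the noise in Casey (1996) and Maass and Orponen (1998).

**Techniques** Symmetry-induced synchrony is a basic theme in the theory of coupled cell networks (Stewart et al., 2003), and cancelling common errors with matched components is standard in analog electronics. Our comparison step is a winner-take-all circuit (Lazzaro et al., 1988). The controller follows the principles of self-timed design (Seitz, 1980) and resembles the excitable networks of Ashwin and Postlethwaite (2018). Lemma 12 is the classical bounded-distortion estimate (de Melo and van Strien, 1993).

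## B Proof of Theorem 3

### B.1 Proof outline

Section B.2 expresses comparison algorithms in a small instruction set. Section B.3 implements control flow and bit operations, Section B.4 comparisons, and Section B.5 memory. Section B.6 sums the errors and bounds the running time.

We take $E^\circ_\ell(x)=1/4+x/2$ and define $U^\circ$ as we proceed. Displayed pre-activations are those of $U^\circ$. Statements about trajectories concern an arbitrary network within $\delta\le1/100$ of the ideal one. Its encoders are strictly increasing, with slope at least $0.49$ and values in the linear range. All constants in Sections B.3–B.5 are independent of the program, the input, and the perturbation.

### B.2 Programs

A *program* is a finite flowchart. It acts on two rational numbers $z,z'$ and on finitely many bits at each vertex of $G$, all initially $0$. The bits include a *message*, an *output*, a *candidate*, and a *winner* bit. There are six kinds of instruction.

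- **Assign.** Every vertex replaces one specified bit by a Boolean function of its label, its other bits, and whether some neighbor has message bit $1$. The last argument is not allowed when the message bit itself is assigned.
- **Branch** on whether some vertex has a specified bit set.
- **Select.** Set the winner bit of the candidate with the largest key, and clear all other winner bits.
- **Arithmetic.** Replace $z$ by $z+1$, $z-1$, $2z$, or $z/2$, or swap $z$ and $z'$.
- **Sign.** Branch on the sign of $z$.
- **Halt.**

Following a number through the swaps, its *height* is the number of halvings minus the number of doublings applied to it so far. A run is *legal* if the following hold.

1. At each Select, there is a candidate, all candidates agree in label and in all bits, and all message bits are $0$.
2. At all times $|z|,|z'|\le3/2$ and both heights are non-negative.
3. At each Sign, $|z|\ge1/6$.

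**Lemma 9.** Every comparison algorithm with running time $T(n)$ is computed by a program whose runs on the domain are legal and have length $\operatorname{poly}(n,T(n))$.

*Proof.* Represent a stack $a_1,\dots,a_m\in\{\pm1\}$ with top $a_1$ by $\sum_i a_i4^{-i}$. This number has absolute value at most $1/3$. If $m\ge1$, it has sign $a_1$ and absolute value at least $1/6$. To push $a$, add $a$ and halve twice. To pop, read $a_1$ with Sign, double twice, and subtract $a_1$. We encode tape symbols by blocks and use a bottom marker, so that no empty stack is popped. Two stacks then give the program a Turing machine.

Call a vertex *fresh* if all its bits are $0$. To *extract* a vertex, find by branching the least label of a fresh vertex, and make the fresh vertices with this label the candidates. Execute Select, mark the winner, and clear the candidate bits. This is legal, and repeated extraction lists the fresh vertices in the order of Definition 1.

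To read the input, extract a *pivot* and then extract all remaining fresh vertices. After each of the latter extractions, the pivot raises its message bit, and the winner records in a scratch bit whether it receives a message. The program branches on this bit and clears both bits. Afterwards, mark the pivot as finished, clear all bits other than the finished marks, and repeat. This passes the labels and the upper triangle of the adjacency matrix to the Turing machine.

When the machine has computed the answer, clear all bits. Extract the vertices once more, writing each output bit as its vertex is extracted. ∎

### B.3 Control flow and bits

Each node has a *type*, stored as a one-hot vector. The type of a vertex of $G$ is its label. We specify a smooth map for each type, and $U^\circ$ is the sum of these maps weighted by the type coordinates. A coordinate not mentioned for a type starts at $0$ and has pre-activation $-1$, so it remains $0$.

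We write $h\Leftarrow\varphi$ if coordinate $h$ has pre-activation $3\varphi-1$. Whenever $\varphi\in\{0,1\}$, the next value of $h$ is exactly $\varphi$, despite the perturbation. Otherwise we assume nothing about that value. Type coordinates are preserved by $h\Leftarrow h$.

Boolean operations are extended multilinearly to $[0,1]$. Let $r_{a,b}$ be a smooth non-decreasing function that is $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$. Put $\mathrm{lo}=r_{0,1/2}$ and $\mathrm{hi}=r_{1/2,1}$.

Consider a finite directed graph of *control states* with no directed cycle of length at most three. Each arc $p\to q$ has a *guard* $\beta_{pq}\in[0,1]$, which is a smooth function of $(S,Y)$. One virtual node, the *controller*, has a coordinate $c_q$ for each control state, with

$$
c_q\Leftarrow\Big(\mathrm{lo}(c_q)\wedge\neg\bigvee_{q\to q'}\mathrm{hi}(c_{q'})\Big)\ \vee\ \bigvee_{p\to q}\big(\mathrm{hi}(c_p)\wedge\beta_{pq}\big).\tag{2}
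$$

We call the two parts the *keep term* and the *set term*. Initially $c_{p_0}=1$ for the start state $p_0$, and all other $c_q$ vanish.

Given a walk $p_0,p_1,\dots$, let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ with $c_{p_{j+1}}>1/2$. We call $p_j$ *current* during $[t_j,t_{j+1})$. Statements about indices outside the walk are to be omitted.

**Lemma 10.** Suppose that, while $p_j$ is current, every arc that leaves $p_i$ for some $j-2\le i\le j$ and does not lead to $p_{i+1}$ has guard $0$. Then the following hold.

1. While $p_j$ is current, $c_{p_j}>1/2$, $c_{p_{j+1}}\le1/2$, and $c_q=0$ for $q\notin\{p_{j-2},\dots,p_{j+1}\}$.
2. The time $t_{j+1}$ is finite only if the guard of $p_j\to p_{j+1}$ is positive at some time in $[t_j,t_{j+1})$. If this guard is $1$ at a time $t\in(t_j,t_{j+1})$, then $t_{j+1}=t+1$.

*Proof.* Abbreviate $c_{p_i}$ to $c_i$. Any four consecutive states of the walk are distinct. We prove part 1 by induction on $t$, together with the following statements.

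- If $t=t_j$, then $c_{j-1}=1$ and $c_{j+1}=0$.
- If $t>t_j$, then $c_j=1$ and $c_{j-2}=0$.

They hold at time $0$. Suppose that they hold at time $t$, with $p_j$ current. By the hypothesis on guards, only $p_{j-1},p_j,p_{j+1}$ can have a non-zero set term.

No successor of $p_j$ exceeds $1/2$, because none of $p_{j-2},p_{j-1},p_j$ is a successor of $p_j$. Hence the keep term of $p_j$ is $1$, and $c_j=1$ at time $t+1$. The keep term of $p_{j-2}$ is $0$, because $c_{j-2}=0$ or $c_{j-1}=1$. Thus at time $t+1$ only $c_{j-1},c_j,c_{j+1}$ can be non-zero. This proves the statements at time $t+1$, with index $j$ if $c_{j+1}\le1/2$ and with index $j+1$ otherwise.

For part 2, $c_{j+1}$ is $0$ at time $t_j$ and remains $0$ while the guard vanishes. If the guard is $1$ at a time $t>t_j$, the set term of $p_{j+1}$ is $1$. ∎

The conclusion up to time $t+1$ uses the hypothesis only up to time $t$. We may therefore verify the hypothesis in the same induction on time as the correctness of the instructions.

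**Phases and commands** We compile each instruction into a sequence of *phases*. A phase is a path of eight control states, and it switches on a set of *commands*. It is *idle* if this set is empty. Each instruction starts and ends with an idle phase. Guards are $1$ unless stated otherwise, so by Lemma 10 a phase lasts between $8$ and $16$ steps, apart from any waiting at its last state.

The value of a command is $\bigvee_q\mathrm{lo}(c_q)$, taken over the states of the phases that switch it on. Every node computes this same value from $Y$. By Lemma 10, the value is exactly $1$ throughout these phases. It is exactly $0$ elsewhere, except possibly while one of the two states after such a phase, or the one state before it, is current. At those times we allow arbitrary values in $[0,1]$.

**Assign** The phases are idle, $\{a_i\}$, idle, where $a_i$ is a command private to the instruction. A bit $b$ obeys

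$$
b\Leftarrow\Big(1-\sum_ia_i\Big)b+\sum_ia_i\psi_i,
$$

where $i$ ranges over the assignments $b:=\psi_i$ in the program. At most one assignment command is non-zero at a time. If all $a_i$ vanish, the bit is preserved.

During an assignment, $\psi_i$ is a constant exact bit, since none of its arguments is being changed. Here $s_v$ is exactly the disjunction of the neighboring message bits. Once $a_i=1$, we obtain $b=\psi_i$. The right-hand side then equals $\psi_i$ for every value of $a_i$, so a fractional end of the command is harmless.

**Branch and Halt** For Branch, the last state of an idle phase has two arcs into idle phases, with guards $Y_b$ and $1-Y_b$. No command is active nearby, so these guards are constant exact bits. No other state has two outgoing arcs, and the hypothesis of Lemma 10 follows. Halt leads to a state without successors, whose coordinate is coordinate $3$. The message and output bits are coordinates $1$ and $2$.

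### B.4 Comparisons

From here on, when discussing a coordinate $y$, we write $S$ and $Y$ for the corresponding coordinates of the readouts.

**Lemma 11.** Suppose that a coordinate $y$ vanishes outside a set of competing nodes, and that on these nodes its pre-activation is

$$
\tfrac12+\tfrac1{20}k+2(y-Y).\tag{3}
$$

Suppose that the inputs to $U$ at the competitors agree except for $k$ and $y$. Let $u$ be a competitor such that initially $y_u\ge y_v$, $k_u\ge k_v$, and $(y_u-y_v)+(k_u-k_v)\ge\gamma'$ for all other competitors $v$, where $0<\gamma'\le1$.

Then $y_u\in[0.49,0.56]$ from the next step on, and all other $y_v$ vanish after $O(\log(2/\gamma'))$ steps. Moreover, once $y_u\ge0.49$ and all other $y_v$ are at most $0.2$, the latter vanish from the next step on and $y_u$ stays in $[0.49,0.56]$, even if the inputs no longer agree.

*Proof.* With the readouts fixed, the actual pre-activation has derivative at least $0.04$ in $k$ and at least $1.99$ in $y$. Thus $u$ remains a maximizer, so $y_u=Y$, and its next value lies in $[0.49,0.56]$.

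For another competitor $v$, either its pre-activation lies in the linear range or its next value is at most $0.1$. The next gap is therefore at least

$$
\min\{1.99(y_u-y_v)+0.04(k_u-k_v),\ 0.39\}.
$$

After $O(\log(2/\gamma'))$ steps we have $y_v\le0.2$. The pre-activation of $v$ is then at most $0.56+2(0.2-0.49)<0$. This estimate and the estimate for $u$ do not use the agreement of inputs. ∎

An *arbitration* with command $a$ consists of the phases

$$
\text{idle},\quad\{a\},\quad\{a\},\quad\{a,a'\},\quad\{a\},\quad\text{idle}.
$$

The arc between the first two phases $\{a\}$ has guard $1-r_{0.6,0.65}(S)$. The command $a'$ assigns $r_{0.1,0.2}(y)$ to the winner bit.

Suppose that Lemma 11 applies once $a=1$. If the guard is positive while the controller waits, then $S<0.65$, so every losing competitor has $y<0.16$ and vanishes in the next step. Conversely, after $O(\log(2/\gamma'))$ steps we have $S\le0.56$, and the guard is $1$. By Lemma 10, the controller proceeds within this time, and only after the outcome is settled. The assignment then marks exactly $u$.

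**Select** Give the vertices of $G$ a coordinate $y$ whose pre-activation is (3) minus $2(1-ab)$, where $b$ is the candidate bit. This coordinate is set to $0$ whenever $a=0$ or $b=0$.

In a legal run, all candidates start at $y=0$ with the same inputs except for their keys. While $a$ is fractional, monotonicity keeps the candidate with the largest key weakly ahead. Once $a=1$, Lemma 11 applies with $\gamma'=0.49\gamma$. Hence an arbitration executes Select in $O(\log(2/\gamma))$ steps.

### B.5 Memory

A *register* is a set of virtual nodes of one type, called its *lanes*. Each register has its own storage coordinate $y$ and its own commands $\mathsf{erase}$, $\mathsf{speak}$, and $\mathsf{amp}$. The pre-activations of $y$ and of the message coordinate $m$ are, respectively,

$$
(1-\mathsf{amp})\Big(\tfrac38+\tfrac y4+\tfrac s8-2\,\mathsf{erase}\Big)+\mathsf{amp}\Big(\tfrac12+2(y-Y)\Big)
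\qquad\text{and}\qquad
\tfrac y2-2(1-\mathsf{speak}).\tag{4}
$$

The data reside in a register $A$ with five lanes, holding $y_0,\dots,y_4$. Define

$$
\rho=y_1-y_0,\qquad \hat z=\frac{y_2-y_0}{\rho},\qquad \hat z'=\frac{y_3-y_0}{\rho},\qquad \Delta=y_0-y_4,\qquad\kappa=\frac\rho\Delta .
$$

The *data lanes* $0,\dots,3$ store approximations $\hat z,\hat z'$ of $z,z'$. Lane $4$ serves as a gauge that keeps $\rho$ from becoming needlessly small. Initially

$$
(y_0,\dots,y_4)=\big(\tfrac12,\ \tfrac12+\tfrac{\kappa_*}{10},\ \tfrac12,\ \tfrac12,\ \tfrac25\big),
$$

for a rational constant $\kappa_*>0$ chosen in Section B.6. Thus $\hat z=\hat z'=0$ and $\kappa=\kappa_*$.

Each arithmetic instruction $\omega$ corresponds to replacing each lane by a sum of two lanes:

| $\omega$ | lane 0 | lane 1 | lane 2 | lane 3 | lane 4 |
|---|---|---|---|---|---|
| $z+1$ | $y_0+y_0$ | $y_1+y_0$ | $y_2+y_1$ | $y_3+y_0$ | $y_4+y_4$ |
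| $z-1$ | $y_0+y_1$ | $y_1+y_1$ | $y_2+y_0$ | $y_3+y_1$ | $y_4+y_4$ |
| $2z$ | $y_0+y_0$ | $y_1+y_0$ | $y_2+y_2$ | $y_3+y_0$ | $y_4+y_4$ |
| $z/2$ | $y_0+y_0$ | $y_1+y_1$ | $y_2+y_0$ | $y_3+y_3$ | $y_4+y_4$ |
| swap | $y_0+y_0$ | $y_1+y_0$ | $y_3+y_0$ | $y_2+y_0$ | $y_4+y_4$ |

Each row performs $\omega$ exactly on $(\hat z,\hat z')$. It multiplies $\rho$ by $\mu=2$ for halving and by $\mu=1$ otherwise. It replaces $\Delta$ by $2\Delta$ or $2\Delta+\rho$.

**The graph $H$** Besides $A$ and the controller, $H$ contains the following registers.

- For each $\omega$, a register $B^\omega$ has ten lanes, one for each summand in row $\omega$. Each is adjacent to the lane of $A$ named by its summand.
- A register $C$ has five lanes. Lane $C_i$ is adjacent to $A_i$ and, for each $\omega$, to the two lanes of $B^\omega$ in column $i$.
- A register $D$ has two lanes. Lane $D_0$ is adjacent to $A_0$, and lane $D_1$ is adjacent to $A_2$ and to the controller.

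This gives $5+1+50+5+2=63$ nodes. The lanes of $D$ also have a winner bit and a scratch bit, and the controller has a message bit. These bits are $0$ except at the end of a Sign instruction. The register $D$ never speaks.

All lanes receive the same readouts. Below we freeze $(S,Y)$, and hence all commands, at their actual values in each step. The lanes of a register then evolve under one common time-dependent map.

**Lemma 12.** Let $\varphi_1,\dots,\varphi_\tau$ be $C^2$ functions on intervals $I_1,\dots,I_\tau$, where $I_{t+1}=\varphi_t(I_t)$. Suppose that $\varphi_t'\ge0.24$ and $|\varphi_t''|\le0.01$. Then their composition changes each ratio of two non-zero differences of points of $I_1$ by a factor between $e^{-J}$ and $e^J$, where $J=\frac1{24}\sum_t|I_t|$.

*Proof.* The function $\log\varphi_t'$ is $\frac1{24}$-Lipschitz. Hence the logarithm of the derivative of the composition varies by at most $J$. Apply the mean value theorem. ∎

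A register *holds* if its commands, its messages, and the messages of its neighbors are $0$. Its values then lie in $[0.36,0.64]$ after one step, and they evolve by common maps with slope in $[0.24,0.26]$. By Lemma 12, holding for any length of time changes $\kappa$ by a factor between $1/1.06$ and $1.06$. If $\hat z$ and $\hat z'$ are bounded, it changes them by $O(\rho)$.

A *transfer* from a source register to a target register consists of the phases

$$
\text{idle},\quad\{\mathsf{erase}\text{ of the target}\},\quad\text{idle},\quad\{\mathsf{speak}\text{ of the source}\},\quad\text{idle}.
$$

We use the transfers $A\to B^\omega$, $B^\omega\to C$, $C\to A$, and $A\to D$. In each of them, all target lanes have the same number $p\in\{1,2\}$ of neighbors in the source. Put $I=[0.36,0.76]$.

**Lemma 13.** If $\delta$ is a sufficiently small absolute constant, then for each transfer there is a symmetric $C^2$ function $F\colon I^p\to I$ such that a target lane whose source neighbors start with $\xi_1,\dots,\xi_p\in I$ ends with $F(\xi_1,\dots,\xi_p)$. The first partial derivatives of $F$ lie between two positive constants, and its second partial derivatives are $O(1)$. The source lanes are transformed by a common function of one variable with the same properties.

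*Proof.* The source holds during erasure. After a step with $\mathsf{erase}=1$, all target lanes have the same state. They receive the same inputs until the source speaks, so they remain equal.

Consider a window of $\tau\le48$ steps from the middle of the second idle phase to the middle of the third, with all messages $0$ at both ends. The source receives no messages. Hence the state $(y_t,m_t)$ of a source lane is a common $C^2$ function of its value at the start of the window.

All storage values of the source and the target lie in $I$. Each message is at most $0.39$, so the local sums at the target are not truncated. The value $u_t$ of a target lane is therefore a common $C^2$ function of the starting values of its source neighbors. This function is symmetric, because the messages enter only through their sum.

Differentiate with respect to one of these starting values. By (4),

$$
\dot y_{t+1}=\tfrac14\dot y_t+O(\delta),\qquad
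\dot m_{t+1}=\tfrac12\sigma'_t\dot y_t+O(\delta),\qquad
\dot u_{t+1}=\tfrac14\dot u_t+\tfrac18\dot m_t+O(\delta),
$$

with $\dot y_0=1$ and $\dot m_0=\dot u_0=0$. Here $\sigma'_t\in[0,2]$ is the derivative of $\sigma$ at the actual pre-activation of $m$. The error terms are uniform because $\tau$ is bounded. It follows that

$$
\dot y_\tau=4^{-\tau}+O(\delta),\qquad \dot u_\tau=4^{-\tau}\sum_{t=0}^{\tau-2}\sigma'_t+O(\delta).
$$

At some time $t\le\tau-2$ we have $\mathsf{speak}=1$, and then $\sigma'_t=1$. Fix $\delta$ so small that the last two error terms are below $4^{-48}/2$. Both derivatives then lie between positive constants.

The second derivatives are bounded because we compose boundedly many maps with bounded first and second derivatives. Composing with the bounded holding periods before and after the window preserves all these properties. ∎

We use three kinds of *move* on $A$. Each includes the holding period that precedes it, however long this is.

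- An **operation** $\omega$ consists of $N$ idle phases followed by the transfers $A\to B^\omega\to C\to A$. The constant $N$ is chosen below.
- A **copy** is the transfer $A\to D$.
- A **zoom** consists of the phases idle, $\{\mathsf{amp}\text{ of }A\}$, idle. The arc leaving the middle phase has guard $1-r_{2.2,2.3}(S)$, where $S$ refers to the storage coordinate of $A$.

**Lemma 14.** There are constants $N$, $K\ge1$, and $\kappa_0>0$ with the following property. Suppose that before a move we have $\rho,\Delta>0$, $\kappa\le\kappa_0$, and $|\hat z|,|\hat z'|\le2$. Then $\rho,\Delta>0$ afterwards, and the following hold.

1. An operation applies $\omega$ to $(\hat z,\hat z')$, and the other moves preserve this pair, up to an error of at most $K\kappa$ in each entry.
2. The move multiplies $\kappa$ by a factor in $[1/K,K]$. For a swap, the factor is at most $2/3$.
3. A zoom whose phases begin with gauge $\Delta$ spends $O(\log(2/\Delta))$ steps in them, and it ends with $\Delta\ge1/K$.

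*Proof.* Note that $\rho\le\kappa$, since $\Delta\le1$. The preceding holding period was analyzed after Lemma 12, so consider the values at its end.

*Operations.* Apply Lemma 13 to the three transfers. There is one symmetric function $F$, with the same kind of derivative bounds, such that a lane with table entry $y_i+y_j$ ends with $F(y_i,y_j)$. By symmetry, the two partial derivatives of $F$ at $(y_0,y_0)$ have a common value $\lambda$, which lies between positive constants. Therefore

$$
F(y_i,y_j)=F(y_0,y_0)+\lambda(y_i+y_j-2y_0)+O\big(|y_i-y_0|^2+|y_j-y_0|^2\big).
$$

The remainder is $O(\rho^2)$ on the data lanes and $O(\Delta^2)$ on lane $4$. Consequently,

$$
\rho_{\mathrm{new}}=\lambda\rho\,(\mu+O(\rho)),\qquad \Delta_{\mathrm{new}}=\lambda\Delta\,(2+O(\Delta+\kappa)),
$$

and $\omega$ is performed with error $O(\rho)$. The idle phases ensure that $\Delta\le0.26^N$. For large $N$ and small $\kappa_0$, the transfers thus multiply $\kappa$ by a factor within ten percent of $\mu/2$. For a swap, the total factor is at most $1.06\cdot0.55<2/3$.

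*Copies.* Apply the same expansion, in one variable, to the function that transforms the source. The bounds on its first derivative show that $\kappa$ changes by a bounded factor.

*Zooms.* Assume for now that the data lanes span an interval of length at most $\min\{0.001,\Delta\}$. The maximum $Y$ is attained on a data lane, so the pre-activations of the data lanes lie in $[0.36,0.64]$. The common pre-activation map has slope in $[0.24,2.01]$ and second derivative at most $0.01$ in absolute value. Its slope is at least $1.99$ when $\mathsf{amp}=1$, which holds in all but $O(1)$ steps of the zoom.

Let $t_*$ be the first time in the zoom at which $\Delta\ge0.1$. Before $t_*$, all five pre-activations lie in the linear range. While the controller waits, $Y\in[0.49,0.51]$. If $\Delta<0.1$, this gives

$$
S\ge5\cdot0.489-0.1>2.3,
$$

so the guard vanishes. The zoom therefore cannot end before $t_*$, which is reached in $O(\log(2/\Delta))$ steps. The sum of the values of $\Delta$ before $t_*$ is $O(1)$, by geometric growth. By Lemma 12, $\kappa$ changes by a bounded factor up to time $t_*$.

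From then on, the next value of $\Delta$ is always at least $\min\{0.24\Delta,\,0.25\}$. It is at least $\min\{1.99\Delta,\,0.38\}$ when $\mathsf{amp}=1$. If the controller is still waiting after $O(1)$ further steps, then $y_4\le0.13$ and

$$
S\le4\cdot0.51+0.13<2.2,
$$

so the guard is $1$. The zoom thus ends $O(1)$ steps after $t_*$. During these steps, $\Delta$ stays above a positive constant and $\rho$ changes by a bounded factor.

At every time, the data lanes therefore span an interval of length $O(\kappa\Delta)$, where $\kappa$ is the initial value and $\Delta$ the current one. For small $\kappa_0$, this justifies our assumption by induction on time. The sum of these lengths over the zoom is $O(\kappa)$. Applying Lemma 12 to the data lanes shows that $\hat z$ and $\hat z'$ change by $O(\kappa)$. ∎

**Sign** Execute a copy, followed by an arbitration on $D$ with its command $\mathsf{amp}$. By Lemma 13, the difference of the values at $D_1$ and $D_0$ has the sign of $\hat z$ and absolute value $\Omega(\rho|\hat z|)$.

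While $\mathsf{amp}$ is fractional, the pre-activation of the leading lane lies in the linear range, and the common pre-activation map has slope at least $0.24$. The strict order persists, and the gap shrinks by at most a constant factor. Once $\mathsf{amp}=1$, formula (4) agrees with (3), since $k=0$. By Lemma 11, $D_1$ wins if and only if $\hat z>0$.

The controller now raises its message bit. Each lane of $D$ assigns to its scratch bit the conjunction of its winner bit and its local sum. Only $D_1$ is adjacent to the controller, so a Branch on the scratch bit reveals the sign. Both branches then clear the bits that were used. The register $A$ holds from the end of the copy onward.

### B.6 Accumulated error and running time

*Proof of Theorem 3.* Take the program of Lemma 9. Compile each Arithmetic or Sign instruction into a *round*, consisting of a zoom, $2R$ swaps, and then the instruction itself. Choose the constant $R$ so that $K^2(2/3)^{2R}\le1/4$. Number the rounds $r=0,1,\dots$.

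As long as Lemma 14 applies, the value of $\kappa$ at the start of round $r$ lies between $K^{-(2R+2)r}\kappa_*$ and $4^{-r}\kappa_*$. Between the moves of this round it is at most $K^24^{-r}\kappa_*$.

For each stored number, multiply its error by $2^{\text{height}}$. Exact arithmetic leaves this weighted error unchanged. Heights in round $r$ are at most $r+1$, and a round has $2R+2$ moves. By Lemma 14, the weighted error never exceeds

$$
\sum_{r\ge0}(2R+2)\,2^{r+1}K^3\,4^{-r}\kappa_*=4(2R+2)K^3\kappa_* .
$$

Choose $\kappa_*$ so that this is at most $1/12$ and $K^2\kappa_*\le\kappa_0$. Since heights are non-negative, we obtain

$$
|\hat z-z|\le\tfrac1{12}\qquad\text{and}\qquad|\hat z'-z'|\le\tfrac1{12}.
$$

By legality and induction, Lemma 14 applies to every move. At each Sign we have $|\hat z|\ge1/12$, and the branch taken is correct. Together with Sections B.3 and B.4, this shows that the controller follows the run of the program. By Lemma 10, the halting coordinate exceeds $1/2$ exactly from the time the final state becomes current. All output bits are then exact and remain so.

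Suppose that the program executes $M$ instructions. Assign, Branch, operations, and copies take $O(1)$ steps, not counting preceding holding periods. Select takes $O(\log(2/\gamma))$ steps. A copy in round $r$ occurs $O(1)$ steps after a zoom, so $\rho\ge2^{-O(r+1)}$, and the following arbitration takes $O(r+1)$ steps. The time spent outside the phases of zooms is thus $O(M^2+M\log(2/\gamma))$.

If $t$ steps have passed since the previous zoom, or since the start, then $\Delta\ge2^{-O(t+1)}$ when the next zoom begins. By Lemma 14, that zoom takes $O(t+1)$ steps. The total is therefore $O(M^2+M\log(2/\gamma))$, and $M=\operatorname{poly}(n,T(n))$. ∎

## C Proofs of Theorem 4 and Corollary 5

We use that two-layer $\tanh$ networks approximate every smooth map on $\mathbb R^N$ arbitrarily well in the $C^2$ norm on a compact box (Pinkus, 1999, Theorem 4.1).

**Lemma 15.** Let $Q\subseteq[0,3]^N$ be a box, and let $P\subseteq Q$ be non-empty and open in $\mathbb R^N$. Let $\mathcal F_B$ be the set of two-layer $\tanh$ networks of any width, with input dimension $N$, a fixed output dimension, and squared parameter norm at most $B$. For $\varphi^*\in\mathcal F_B$ and $\delta'>0$, there are a finite set $X\subset P$ and $\varepsilon_0>0$ such that every $\varphi\in\mathcal F_B$ with $\max_X\|\varphi-\varphi^*\|_1\le\varepsilon_0$ satisfies $\|\varphi-\varphi^*\|_{C^2}\le\delta'$ on $Q$.

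*Proof.* On the convex domain

$$
\Omega=\big\{\xi\in\mathbb C^N:\ \|\operatorname{Re}\xi\|_\infty<4,\ \ \|\operatorname{Im}\xi\|_2<1/(2\sqrt B)\big\},
$$

every entry of $W_1\xi+b_1$ has imaginary part of absolute value less than $1/2$. On this strip, $\tanh$ is holomorphic and $|\tanh\zeta|\le2|\zeta|$. Therefore

$$
\|\varphi(\xi)\|_2\le2\|W_2\|_2\,\|W_1\xi+b_1\|_2+\|b_2\|_2,
$$

and $\mathcal F_B$ is a uniformly bounded family of holomorphic maps on $\Omega$.

Let $\xi_1,\xi_2,\dots$ be dense in $P$. If the claim fails, there are $\varphi_j\in\mathcal F_B$ within $1/j$ of $\varphi^*$ at $\xi_1,\dots,\xi_j$, but more than $\delta'$ away in $C^2$. By Montel's theorem, a subsequence converges locally uniformly on $\Omega$, together with its derivatives. The limit agrees with $\varphi^*$ on $P$, and hence on $\Omega$ by the identity theorem. This is a contradiction. ∎

*Proof of Theorem 4.* Choose $\theta^*\in\Theta$ within $\delta/2$, in $C^2$, of the network of Theorem 3. Put $B=\|\theta^*\|_2^2+1$.

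The inputs to $U$ that arise on four-vertex graphs contain an open set. To see this, take vertices $v,u,u',u''$ and the single edge $\{v,u\}$. Let $k_v\in(0,1)$, $h_v,h_u,h_{u'}\in(0,0.1)^d$, and $h_{u''}\in(0.2,0.3)^d$. The input at $v$ is

$$
(k_v,\ h_v,\ h_{u,1},\ h_v+h_u+h_{u'}+h_{u''},\ h_{u''}).
$$

These inputs form the image of an open set under a surjective linear map.

Apply Lemma 15 with $\delta'=\delta/2$ to the update function on this set and to each encoder on $(0,1)$. Let $X$ be the resulting finite set of hints, with targets given by $\theta^*$, and let $\varepsilon_0$ be the smallest of the tolerances. Set $\eta=\varepsilon_0/(|X|B)$.

If $\mathcal L(\theta)\le\inf\mathcal L+\eta$, then

$$
\mathcal L(\theta)\le\mathcal L(\theta^*)+\eta=\eta B .
$$

Hence $\|\theta\|_2^2\le B$, and the error on each hint is at most $|X|\eta B=\varepsilon_0$. The network $\theta$ is therefore within $\delta$ of the ideal network, and Theorem 3 applies. ∎

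*Proof of Corollary 5.* Appendices B and C apply to any program with legal runs. We use Prim's algorithm. Select one original vertex as the initial tree, and repeat the following.

With two exchanges of messages, each edge vertex records whether it has a neighbor inside the tree and whether it has a neighbor outside. Those with both become the candidates. If there are none, halt. Otherwise, clear all message and winner bits and execute Select. This is legal, because no candidate is a tree edge yet, so all candidates have the same bits. The winner is the lightest edge leaving the tree. It sets its output bit and signals its endpoints to join the tree.

The program executes $O(n)$ instructions and uses neither Arithmetic nor Sign. Each instruction therefore takes $O(\log(2/\gamma))$ steps. ∎

## D Proof of Theorem 6

Fix an architecture, a loss, and a tolerance $\varepsilon$ as in Definition 2. At fixed widths the loss is continuous in the parameters. We can therefore choose a rational $\theta$ with $\mathcal L(\theta)<\inf\mathcal L+\varepsilon/2$. Write $E_\ell$ for its encoders.

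Fix a labeled graph that occurs in the domain of $f$. Let $Z$ be the set of its key vectors that induce a given strict order on each label class. This set is convex and relatively open in $[0,1]^{V(G)}$.

**Lemma 16.** Every $x^0\in Z$ has a neighborhood $O\subseteq Z$ with the following property. For all $x,x'\in O$, there is $\theta'\in\Theta$ with $\mathcal L(\theta')\le\inf\mathcal L+\varepsilon$ whose trajectory on $x$ equals the trajectory of $\theta$ on $x'$.

*Proof.* Consider one label class $V_\ell$, of size $n_\ell$. The functions $(w,b)\mapsto\tanh(wx_v^0+b)$, for $v\in V_\ell$, are linearly independent on every neighborhood of the origin. Indeed, differentiate a linear relation with coefficients $c_v$ a total of $j$ times in $w$ at $w=0$. This gives

$$
\tanh^{(j)}(b)\sum_vc_v(x_v^0)^j=0 .
$$

No derivative of $\tanh$ vanishes on an interval, and the $x_v^0$ are distinct. The Vandermonde determinant shows that $c=0$.

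We can thus choose $n_\ell$ pairs $(w_j,b_j)$, arbitrarily close to the origin, such that the matrix $(\tanh(w_jx_v^0+b_j))_{v,j}$ is invertible. Do this for each label, with total cost $\eta\sum_j(w_j^2+b_j^2)<\varepsilon/4$.

For $x$ near $x^0$, the corresponding matrices have uniformly bounded inverses. Hence the equations

$$
\sum_ja_j\tanh(w_jx_v+b_j)=E_\ell(x'_v)-E_\ell(x_v)\qquad(v\in V_\ell)
$$

have solutions $a$ that tend to $0$, uniformly in $x,x'\in O$, as $O$ shrinks to $x^0$.

Let $\theta'$ be $\theta$ with these neurons added to its encoders. For small $O$, the cost of $a$ and the change in the empirical loss together are less than $\varepsilon/4$. Thus $\mathcal L(\theta')\le\inf\mathcal L+\varepsilon$. The encoded keys of $\theta'$ on $x$ are exactly those of $\theta$ on $x'$, and the update functions agree. The trajectories therefore coincide. ∎

*Proof of Theorem 6.* In a neighborhood $O$ as in Lemma 16, choose $x$ in the domain of $f$, which is possible by density. Each network $\theta'$ of the lemma computes $f$. Consequently, on every $x'\in O$, whether or not it lies in the domain, $\theta$ halts and outputs $f(x)$ at every halting time.

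The output of $\theta$ is thus defined and locally constant on the connected set $Z$. It is therefore constant on $Z$, and it agrees with $f$ on the domain. Hence $f$ depends only on the rank encoding.

Given a rank encoding, a Turing machine chooses rational keys with this order. All states of $\theta$ on the resulting input are computable real numbers, uniformly in the time step. The machine searches over times and precisions until it certifies $Y_3^{(t)}>1/2$. This search terminates because $\theta$ halts on all of $Z$. At that time no output coordinate equals $1/2$, so a finite precision determines all output bits. Thus $f$ is a comparison algorithm. ∎
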